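\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\Sor}{\Sigma^{\mathrm{or}}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calT}{\mathcal{T}}

\title{Asymptotics for Quadratic Forms in Sample Eigenvectors of High-Dimensional Time Series with Applications to Optimal Nonlinear Shrinkage}
\author{Claude}
\date{Autonomous unpublished manuscript}

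\begin{document}
\maketitle

\begin{abstract}
We study the quadratic forms $u_i'\Sigma u_i$, where $\Sigma$ is the covariance matrix of a vector time series and the $u_i$ are the eigenvectors of its sample covariance matrix. They are the true variances of the sample principal components, and they define the oracle of nonlinear shrinkage. We show that this oracle can be estimated consistently, uniformly in the dimension, whenever the one-dimensional projections have bounded moments of some order $p>2$ and the temporal dependence decays at some polynomial rate. Linearity, independent components, separable covariances and regularity of the spectrum are not needed. The result fails for $p=2$. We also extend the Ledoit--P\'ech\'e formula to this class: leverage matrices of blocks of observations replace the Stieltjes transform. For the eigenvalues above a vanishing threshold, the resulting explicit estimator converges at a polynomial rate.
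\end{abstract}

\section{Introduction}

Many procedures for a vector time series of large dimension $d=d_n$ project the observations on certain directions and then need the variances of the projections. Steland and von Sachs \cite{SvS17,SvS18} developed large sample approximations for the corresponding bilinear forms without restricting the dimension, for deterministic $\ell_1$-bounded weighting vectors. They applied them to the trace and to the linear shrinkage estimator of \cite{LW04,San08}. In principal component analysis, however, the directions are computed from the same sample. Moreover, linear shrinkage is in general not the best correction of the sample eigenvalues.

Both issues lead to the same quantities. Let $\lambda_i$ and $u_i$ be the eigenvalues and orthonormal eigenvectors of the sample covariance matrix $S=\wh\Sigma_n=n^{-1}\sum_{t\le n}Y_tY_t'$. Put $\Sigma=ES$ and
\begin{equation}\label{delta}
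 \delta_i=u_i'\Sigma u_i,\qquad i=1,\dots,d.
\end{equation}
Replacing $\lambda_i$ by $\delta_i$, averaged over eigenspaces in case of ties, gives the function of $S$ closest to $\Sigma$ in Frobenius norm. We call it the oracle $\Sor$. If $d$ and $n$ are comparable, $\lambda_i$ does not estimate $\delta_i$. The question is whether anything does.

For $Y_t=\Sigma^{1/2}\xi_t$ with an array $(\xi_{ti})$ of i.i.d.\ entries, Ledoit and P\'ech\'e \cite{LP11} found a formula for the local averages of the $\delta_i$; see also \cite{BG22}. Ledoit and Wolf \cite{LW12,LW20} turned it into feasible estimators. Individual eigenvectors are treated in \cite{DLY24,ETH26}, and sample splitting and cross-validation in \cite{ADZ14,Lam16,Bar16}. The recent local laws \cite{FMPW26,MM26} allow dependent coordinates, but require independent observations whose quadratic forms concentrate. Independent elliptical data can be reduced to the classical case by passing to Tyler's estimator \cite{KA26}. Under temporal dependence the formula changes. It has been worked out for separable models, in which all coordinates share one autocorrelation function \cite{BABP16,BJ22}. Burda and Jarosz \cite{BJ22} use a known or parametric autocorrelation and raise the problem of a general coupled covariance structure.

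In the present article we solve the estimation problem without a model for either the temporal or the cross-sectional dependence. Our first main result gives an estimator $\wt\Sigma_n$, whose definition involves no unknown constant, such that
\[
 \sup_{d\ge1}\ \frac1d\,E\|\wt\Sigma_n-\Sor\|_{tr}\le C(\log n)^{-c}
\]
uniformly over all series satisfying Assumption (A) below. It rests on a deterministic lemma on perturbations of low rank. The moment assumption cannot be weakened to second moments.

Our second main result is an explicit formula. Cut the scaled data matrix into blocks $X_j$ of consecutive observations. Then
\begin{equation}\label{informal}
 \delta_i\approx\sum_j\big|\big(I-X_j'(S-z)^{-1}X_j\big)^{-1}X_j'u_i\big|^2
\end{equation}
for a complex number $z$ near $\lambda_i$. The mean error is $O(n^{-c})$ on the eigenvalues above a threshold that tends to zero. In the classical model (\ref{informal}) reduces to the Ledoit--P\'ech\'e formula. In general no function of $S$ alone can do the job. To the best of our knowledge, both results are new even for i.i.d.\ observations with a general distribution, and also for Gaussian vector autoregressions with general coefficient matrices.

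The model is as follows. We observe $Y_1,\dots,Y_n\in\R^d$, where
\begin{equation}\label{model}
 Y_t=F(\epsilon_t,\epsilon_{t-1},\dots),\qquad t\in\mathbb Z,
\end{equation}
for i.i.d.\ random elements $\epsilon_t$ and a measurable map $F$. The dimension, $F$ and the law of $\epsilon_t$ may all depend on $n$. The matrix $\Sigma=EY_0Y_0'$ is the covariance matrix if the series is centered, which the proofs do not need. Following \cite{Wu05,HK10}, let $Y_0^{[m]}$ be obtained from $Y_0$ by replacing $\epsilon_s$, $s\le-m$, by independent copies.

\medskip\noindent\textbf{Assumption (A):} There are constants $p>2$, $\theta>0$ and $K<\infty$ such that
\begin{align}
 E|u'Y_0|^p&\le K^p &&\text{for all unit vectors }u\in\R^d,\label{mom}\\
 d^{-1}E|Y_0-Y_0^{[m]}|^2&\le K^2m^{-\theta}&&\text{for all }m\ge1.\label{dep}
\end{align}

Assumption (A) holds for linear processes $Y_t=\sum_jC_j\epsilon_{t-j}$ whose innovations have independent centered coordinates with bounded $p$th moments, if $\|C_j\|=O((1+j)^{-(1+\theta)/2})$. This follows from the Marcinkiewicz--Zygmund inequality. The $C_j$ need not commute, and every decay exponent above $1/2$ is allowed, so long memory is included. The assumption is preserved under multiplication by an independent bounded volatility process with polynomially decaying dependence. For i.i.d.\ data only (\ref{mom}) remains. It covers Gaussian mixtures and multivariate $t$ laws with more than two degrees of freedom, if their means and scatter matrices are bounded.

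As in \cite{LP11,LW12,LW20}, the spectrum of $\Sigma$ is bounded, here by $K^2$, so pervasive factors are excluded. We measure errors in the scaled norms used in \cite{SvS18}. In these norms the cases $d/n\to0$ and $d/n\to\infty$ are easy, and the substance of our results lies in between.

Section 2 shows that the oracle can always be estimated and that $p>2$ is needed. Section 3 establishes (\ref{informal}). Section 4 gives the consequences for shrinkage. Elementary formulas are collected in the appendix.

\section{Large sample approximations for the oracle}

\subsection{Definitions and review}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{tr}$ for the operator, Frobenius and trace norms. The scaled norms are $\|A\|_{tr}^*=d^{-1}\|A\|_{tr}$ and $\|A\|_F^{*2}=d^{-1}\|A\|_F^2$. The transpose is $A'$, the adjoint is $A^*$, and $\preceq$ is the semidefinite order. Positive constants $c,C$ may change from line to line and never depend on $n$ or $d$. Without loss of generality $p\le4$ and $\theta<1$.

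Let $\Pi_\lambda$ be the eigenprojections of $S$. For symmetric $B$ put
\[
 \calP_S(B)=\sum_\lambda\frac{\tr(\Pi_\lambda B)}{\tr\Pi_\lambda}\,\Pi_\lambda,
 \qquad\text{so that}\qquad \Sor=\calP_S(\Sigma).
\]
The map $\calP_S$ is the orthogonal projection onto the functions of $S$, and
\begin{equation}\label{dual}
 \|\calP_S(B)\|_{tr}=\max_{\varphi:\R\to[-1,1]}\tr(\varphi(S)B)\le\|B\|_{tr}.
\end{equation}
No smoothness of $\varphi$ is available here. This is the difficulty: deleting even a few observations may change the individual eigenvectors completely.

We use the following theorem of Forster \cite{For02}. Let $x_1,\dots,x_d\in\R^m$, $d\ge m$, be such that any $m$ of them are linearly independent. Then there is an invertible matrix $T$ with
\begin{equation}\label{forster}
 \sum_{i=1}^d\frac{(Tx_i)(Tx_i)'}{|Tx_i|^2}=\frac dm\,I_m .
\end{equation}

\subsection{Preliminaries}

Split a stretch of time into consecutive blocks of length at most $\ell$. For $t$ in a block, let $Y_t^\circ$ be computed from (\ref{model}) after replacing all innovations preceding the block by independent copies. New copies are used for each block. The blocks keep their laws and become independent, and each is independent of the innovations preceding it. By (\ref{dep}), every block $B$ satisfies
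\begin{equation}\label{couple}
 \sum_{t\in B}E|Y_t-Y_t^\circ|^2\le Cd\,\ell^{1-\theta}.
\end{equation}

A \emph{taper} consists of an orthonormal basis $(e_i)$ of $\R^d$ and a correlation matrix $\psi$. It acts on symmetric matrices by
\[
 \calT(B)=\sum_{i,l}\psi_{il}\,(e_i'Be_l)\,e_ie_l'.
\]
This map is self-adjoint, positive and trace preserving. Hence it contracts the trace norm.

\begin{lemma}\label{taper}
Let $A$ be a real symmetric $d\times d$ matrix and $1\le m\le d$. There is a taper $\calT=\calT_{A,m}$ with $\sum_{i,l}\psi_{il}^2\le d^2/m$ such that
\begin{equation}\label{taperbound}
 \|\calT(\varphi(B))-\varphi(B)\|_{tr}\le4(m-1)\rank(B-A)
\end{equation}
for all real symmetric $B$ and all $\varphi:\R\to[-1,1]$. It can be chosen as a Borel function of $A$.
\end{lemma}

Thus a taper that keeps a fraction $1/m$ of the entries almost preserves every function of every low-rank perturbation of $A$. No gap or density condition on the spectrum is involved.

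\subsection{Large sample approximations}

Let $n\ge4$ and $L=\lfloor\log_2n\rfloor-1$. For $j=1,\dots,L$ define the batch $J_j=\{t:n-2^{j+1}<t\le n-2^j\}$ and
\[
 S_j=2^{-j}\sum_{t\in J_j}Y_tY_t',\qquad
 A_j=\frac1n\sum_{1\le t\le n-2^{j+1}}Y_tY_t',\qquad
 m_j=\Big\lceil\frac{d}{2^jL^{1/3}}\Big\rceil .
\]
Each batch is tapered using only the observations before it. With $\calT_j=\calT_{A_j,m_j}$ put
\[
 \wt\Sigma_n=\calP_S\Big(\frac1L\sum_{j=1}^L\calT_j(S_j)\Big).
\]
Evaluating held-out data in a basis computed from the other data goes back to \cite{ADZ14,Lam16}. Here each single term has a small bias but a large variance. Consistency comes from averaging over the scales.

\begin{theorem}\label{thmA}
Under Assumption (A) there are $c=c(p,\theta)>0$ and $C=C(p,\theta,K)$ such that, for all $n\ge4$ and $d\ge1$,
\[
 E\|\wt\Sigma_n-\Sor\|_{tr}^*\le C(\log n)^{-c}.
\]
\end{theorem}

The order of the moment condition cannot be improved.

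\begin{theorem}\label{thmlow}
Let $d=n$. For every estimator $T_n$ there is a centered i.i.d.\ sequence satisfying (\ref{mom}) with $p=2$ and $K=1$ for which $E\|T_n-\Sor\|_{tr}^*\ge3/128$.
\end{theorem}

\subsection{Proofs}

\begin{proof}[Proof of Lemma \ref{taper}]
Let $Ae_i=a_ie_i$ with $(e_i)$ orthonormal. Suppose first that the $a_i$ are distinct. By Vandermonde's determinant, (\ref{forster}) applies to $x_i=(1,a_i,\dots,a_i^{m-1})'$. Let $q_1(a),\dots,q_m(a)$ be the coordinates of $T(1,a,\dots,a^{m-1})'$. These polynomials have no common real zero. Hence $\sum_sq_s^2=|q|^2$ on $\R$ for a complex polynomial $q$ of degree $m-1$ without real zeros. Put
\[
 f_s=q_s/q,\qquad \psi^{\C}_{il}=\sum_{s=1}^m\overline{f_s(a_i)}f_s(a_l).
\]
Then $\sum_s|f_s|^2=1$ on $\R$, so $\psi^\C$ is positive semidefinite with unit diagonal. The squared Frobenius norm of (\ref{forster}) gives $\sum_{i,l}|\psi^\C_{il}|^2=d^2/m$.

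For symmetric $B$, the map $\Phi(B)=(f_s(B))_{s\le m}$ is an isometry from $\C^d$ into $(\C^d)^m$. Let $r=\rank(B-A)$ and
\[
 \mathcal U=\{v\in\C^d:(B-A)A^kv=0\text{ for }0\le k\le m-2\}.
\]
This space has codimension at most $(m-1)r$. For $v\in\mathcal U$, induction gives $B^kv=A^kv$ for $k\le m-1$. So $y=q(A)v$ equals $q(B)v$, and
\[
 f_s(A)y=q_s(A)v=q_s(B)v=f_s(B)y .
\]
As $q(A)$ is invertible, $\Phi(A)-\Phi(B)$ has rank at most $(m-1)r$. Its trace norm is therefore at most $2(m-1)r$. Now
\[
 \Phi(B)^*(I_m\otimes\varphi(B))\Phi(B)=\varphi(B),
\]
whereas $\Phi(A)^*(I_m\otimes\varphi(B))\Phi(A)$ is $\varphi(B)$ multiplied entrywise by $\psi^\C$ in the basis $(e_i)$. This proves (\ref{taperbound}) for $\psi^\C$. Averaging with the complex conjugate proves it for $\psi=(\Re\psi^\C_{il})_{i,l}$.

For general $A$, take matrices $A_\nu\to A$ with simple spectra, and pass to a subsequence along which their bases and correlation matrices converge. Apply (\ref{taperbound}) to $A_\nu$ and $B+A_\nu-A$. In the limit we obtain (\ref{taperbound}) for continuous $\varphi$. This suffices because $B$ has finitely many eigenvalues. The same argument shows that the admissible triples $(A,(e_i),\psi)$ form a closed set. Its sections over $A$ are nonempty and compact, so the Kuratowski--Ryll-Nardzewski theorem gives a Borel selection.
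\end{proof}

\begin{proof}[Proof of Theorem \ref{thmA}]
We have $\rank(S-A_j)\le2^{j+1}$ and $\|\Sigma\|\le K^2$. By (\ref{dual}), self-adjointness and Lemma \ref{taper},
\begin{equation}\label{bias}
 \|\calP_S(\calT_j(\Sigma)-\Sigma)\|_{tr}\le4K^2(m_j-1)2^{j+1}\le8K^2dL^{-1/3}.
\end{equation}
By (\ref{dual}) again, it remains to bound the trace norm of $L^{-1}\sum_j\calT_j(S_j-\Sigma)$.

Let $\ell$ be a power of two and $R\ge1$. The indices with $2^j<\ell$ contribute at most $2K^2d\log_2(\ell)/L$ in expectation. Split each of the other batches into blocks of length $\ell$, and form the $Y_t^\circ$. Let $\calH_j$ be generated by the innovations up to time $n-2^{j+1}$ and by the copies used in the batches $J_{j'}$, $j'>j$. The taper $\calT_j$, with basis $(e_i)$ say, is $\calH_j$-measurable. The $Y_t^\circ$, $t\in J_j$, are independent of $\calH_j$. Put
\[
 Z_t=\sum_i(e_i'Y_t^\circ)\,1\{|e_i'Y_t^\circ|\le R\}\,e_i,\qquad
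 \xi_j=2^{-j}\sum_{t\in J_j}\calT_j\big(Z_tZ_t'-E[Z_tZ_t'\mid\calH_j]\big).
\]
Condition (\ref{mom}) gives $E|Y_t^\circ-Z_t|^2\le K^pdR^{2-p}$. We also have $E[Y_t^\circ Y_t^{\circ\prime}\mid\calH_j]=\Sigma$ and $\|xx'-yy'\|_{tr}\le|x-y|(|x|+|y|)$. With (\ref{couple}) and the Cauchy--Schwarz inequality we obtain
\[
 E\|\calT_j(S_j-\Sigma)-\xi_j\|_{tr}\le Cd\,(\ell^{-\theta/2}+R^{1-p/2}).
\]
Given $\calH_j$, the entry $e_i'\xi_je_l$ is $\psi_{il}$ times an average of $2^j/\ell$ independent centered variables, each of variance at most $R^4$. Therefore
\[
 E\|\xi_j\|_F^2\le R^4\ell\,2^{-j}d^2/m_j\le R^4\ell L^{1/3}d.
\]
The $\xi_j$ are orthogonal, because $E[\xi_j\mid\calH_j]=0$ and $\xi_{j'}$ is $\calH_j$-measurable for $j'>j$. Using $\|\cdot\|_{tr}\le\sqrt d\,\|\cdot\|_F$ and (\ref{bias}), we arrive at
\[
 E\|\wt\Sigma_n-\Sor\|_{tr}^*\le C\Big(L^{-1/3}+\frac{\log_2\ell}L+\ell^{-\theta/2}+R^{1-p/2}+R^2\ell^{1/2}L^{-1/3}\Big).
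\]
Choose $L^{1/6}\le\ell<2L^{1/6}$ and $R=L^{1/24}$.
\end{proof}

The same computation with the single batch $\{1,\dots,n\}$, the standard basis and $\psi\equiv1$ gives, for all $\ell\le n$ and $R\ge1$,
\begin{equation}\label{smalld}
 E\|S-\Sigma\|_{tr}^*\le C\big(\ell^{-\theta/2}+R^{1-p/2}+R^2\sqrt{\ell d/n}\big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thmlow}]
We use Assouad's method. Fix distinct $a_1,\dots,a_n\in(1,2)$, and let $(e_i)$ be the standard basis. For $\pi\in\{1/4,1/2\}^n$, let $Y_t$ take each of the values $\pm\sqrt{na_i}\,e_i$ with probability $\pi_i/(2n)$. It takes the value $0$ with the remaining probability $\pi_0\ge1/2$. Then $\Sigma=\operatorname{diag}(\pi_ia_i)\preceq I$ and $S=\operatorname{diag}(\nu_ia_i)$, where $\nu_i$ counts the nonzero observations on the $i$th axis. If $\nu_i=1$, then $a_i$ is a simple eigenvalue of $S$, and so $\Sor_{ii}=\pi_ia_i$.

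Raise $\pi_i$ from $1/4$ to $1/2$, keeping the other coordinates fixed. On $\{\nu_i=1\}$ this multiplies the likelihood by at least $2(1-1/(2n))^n\ge1$, and it changes $\Sor_{ii}$ by more than $1/4$. For $\pi_i=1/4$ the event has probability $\frac14(1-\frac1{4n})^{n-1}\ge3/16$. Hence the two values of $E|(T_n)_{ii}-\Sor_{ii}|$ add up to at least $3/64$. Average over $\pi$ and $i$, and use $\|B\|_{tr}\ge\sum_i|B_{ii}|$.
\end{proof}

\section{Asymptotics for the leverage estimator}

\subsection{The estimator and the Ledoit--P\'ech\'e formula}

Choose a block length $b=\lfloor n^\beta\rfloor$, a bandwidth $h=n^{-\alpha}$ and a threshold $\omega=n^{-\gamma}$. Let $X=n^{-1/2}(Y_1,\dots,Y_n)$, so that $S=XX'$. Denote by $X_1,\dots,X_N$, $N=\lfloor n/b\rfloor$, its consecutive blocks of $b$ columns. For $\Im z>0$ put
\[
 G(z)=(S-z)^{-1},\qquad W_j(z)=\big(I_b-X_j'G(z)X_j\big)^{-1},\qquad
 \wh S(z)=\sum_{j=1}^NX_jW_j(z)W_j(z)^*X_j' .
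\]
The inverse exists by (\ref{wood}). The matrix $X_j'GX_j$ is the leverage of block $j$ in a ridge regression with complex penalty $-z$. Multiplication by $W_j$ is the classical correction for deleting the block; compare \cite{All74}.

Let $I_k=[kh,(k+1)h)$ and $z_k=kh+\ii h$. If $d\ge\omega n$, define
\begin{equation}\label{est}
 \wh\delta_i=\min\big\{u_i'\wh S(z_k)u_i,\ \log n\big\}\qquad\text{for }\lambda_i\in I_k.
\end{equation}
If $d<\omega n$, no correction is needed, and we put $\wh\delta_i=\min\{\lambda_i,\log n\}$.

Since $W_j$ is complex symmetric, $u_i'\wh S(z)u_i$ is the right side of (\ref{informal}). In the model of \cite{LP11}, every $W_j^{-1}$ is close to the scalar $1-n^{-1}\tr(SG)$. Substituting this scalar, with $b$ dividing $n$, gives their expression
\[
 \lambda_i\,\big|1-d/n-zn^{-1}\tr G(z)\big|^{-2}.
\]
In general the off-diagonal entries of $W_j$ record the serial dependence. Its variation with $j$ records heavy tails and changing regimes.

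\subsection{Rate of convergence}

\begin{theorem}\label{thmB}
Suppose that Assumption (A) holds. There is $c_0=c_0(p,\theta)>0$ with the following property. If $0<\beta\le c_0$, $0<\alpha\le c_0\beta$ and $0<\gamma\le c_0\alpha$, then
\[
 E\ \frac1d\sum_{i:\,\lambda_i\ge\omega}|\wh\delta_i-u_i'\Sigma u_i|\le Cn^{-c}
\]
for all $n\ge4$, all $d\ge1$ and every measurable choice of the eigenbasis. The constants $c$ and $C$ depend only on $p,\theta,K,\alpha,\beta,\gamma$.
\end{theorem}

The exponents delivered by the proof are small, and we have not tried to optimize them.

The proof has two main ingredients. Leaving out blocks shows that $G(\wh S(z)-\Sigma)G^*$ is small when tested against suitable matrices. This alone says nothing about individual eigenvectors. It does once $\wh S(z)$ can be held fixed while $z$ runs through a window much wider than $\Im z$. That requires regularity in $z$ of a matrix Dyson equation \cite{HRS07}. H\"older regularity is known under a flatness condition \cite{AEK19}, which is not available here. Lemma \ref{reg} gives an averaged substitute without it.

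\subsection{Proofs}

We may assume that $n$ is large, so that $K^2\le\log n$. If $d<\omega n$, the theorem follows from $\sum_i|\lambda_i-\delta_i|\le\|S-\Sigma\|_{tr}$ and (\ref{smalld}) with $\ell=\lceil\omega^{-1/4}\rceil$ and $R=\omega^{-1/16}$. If $d>n/\omega$, the sum has at most $\omega d$ terms, each at most $\log n$. Likewise, the expected number of eigenvalues above $1/\omega$ is at most $K^2\omega d$. From now on we therefore assume $\omega n\le d\le n/\omega$ and consider only
\[
 k\in\calK=\{k:\omega/2\le kh\le1/\omega\}.
\]

We use three conventions.
\begin{itemize}
\item $x\lesssim y$ means $x\le C\omega^{-C}y$. This absorbs powers of $d/n$, $n/d$ and $\log n$, and $|\calK|\lesssim1/h$.
\item $\Lambda$ denotes a bound of the form $C(b/h)^C$.
\item $\varepsilon_n$ denotes a bound of the form $\Lambda n^{-c}$.
\end{itemize}
All \emph{exponents} in this subsection depend only on $p$ and $\theta$, and only finitely many occur. By taking $c_0$ small we may thus assume $\varepsilon_n\le h^{10}$ and $h^{-C}b^{-c}\le h$ wherever these expressions appear.

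Put $\eta=h^{25/24}$ and $\Im A=(A-A^*)/(2\ii)$. For Hermitian $D$ define the seminorm
\[
 \calN_k(D)=\eta\int_{I_k}\big\|\Im G(x+\ii\eta)\,D\,\Im G(x+\ii\eta)\big\|_{tr}\,dx .
\]
Bounding the trace norm below by the diagonal entries in the basis $(u_i)$, and using (\ref{poisson}), we get
\begin{align}
 \sum_{\lambda_i\in I_k}|u_i'Du_i|&\le C\calN_k(D),\label{Nlow}\\
 \calN_k(D)&\le Ch^2\tr\big(G(z_k)DG(z_k)^*\big)\qquad\text{if }D\succeq0.\label{Nup}
\end{align}
By (\ref{Nlow}), and since $\gamma\le c_0\alpha$, it suffices to prove
\begin{equation}\label{goal}
 \calR(X):=E\sum_{k\in\calK}\calN_k\big(\wh S(z_k)-EXX'\big)\lesssim nh^c .
\end{equation}

For $\ell\le b$, split $\{1,\dots,n\}$ into blocks of length $\ell$. Let $X^{(\ell)}$ have the columns
\[
 n^{-1/2}Y_t^\circ1\{|Y_t^\circ|^2\le\ell d\}
\]
for $t$ in complete blocks, and zero columns otherwise. Minkowski's inequality gives $E|Y_0|^p\le K^pd^{p/2}$. Together with (\ref{couple}) this yields, for every $d$,
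\begin{equation}\label{Xl}
 E\|X-X^{(\ell)}\|_F^2+E\|XX'-X^{(\ell)}X^{(\ell)\prime}\|_{tr}\le Cd\,\ell^{-c}.
\end{equation}

\begin{lemma}\label{UI}
Let $1/b\le s\le1$. Let $0\preceq Q_j\preceq I_b$ be random matrices with $E\sum_j\tr Q_j\lesssim ns$. Then $E\sum_j\tr(Q_jX_j'X_j)\lesssim ns^c$. The same holds for the blocks of $X^{(b)}$.
\end{lemma}

\begin{proof}
Take $\ell=\lceil s^{-1/4}\rceil$, and let $Z_j$ be the $j$th block of $b$ columns of $X^{(\ell)}$. Then
\[
 \tr(Q_jX_j'X_j)\le2\|X_j-Z_j\|_F^2+2\tr(Q_jZ_j'Z_j).
\]
The entries of $Z_j'Z_j$ whose two times lie in the same $\ell$-block form a matrix of norm at most $\ell^2d/n$. Every other entry is an inner product of independent vectors and has second moment at most $K^4d/n^2$. The expectation in question is therefore $\lesssim n\ell^{-c}+n\ell^2s+b\sqrt n\lesssim ns^c$. For $X^{(b)}$, apply (\ref{Xl}) twice.
\end{proof}

\begin{lemma}\label{transfer}
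We have $\calR(X)\lesssim\calR(X^{(b)})+nh$, where all quantities in $\calR(X^{(b)})$ are computed from $X^{(b)}$.
\end{lemma}

\begin{proof}
Fix $k$, write $W_j=W_j(z_k)$, and let $\rho=h^{C_1}$. Put $Q_j=I-(I+\rho W_j^*W_j)^{-1}$. Then
\[
 W_jW_j^*=\Theta_j+W_jQ_jW_j^*,\qquad \Theta_j=\big((W_j^{-1})^*W_j^{-1}+\rho\big)^{-1}.
\]
By (\ref{wood}), $\tr Q_j\le\sqrt\rho\,\|W_j\|_{tr}\le\sqrt\rho\,(b+\|X_j\|_F^2/h)$. By (\ref{Nup}) and $GX_jW_j=G_jX_j$, where $\|G_j\|\le1/h$,
\[
 \calN_k(X_jW_jQ_jW_j^*X_j')\le C\tr(Q_jX_j'X_j).
\]
Apply Lemma \ref{UI} with $s=\sqrt\rho/h$. If $C_1=C_1(p,\theta)$ is large, replacing $W_jW_j^*$ by $\Theta_j$ changes each of $\calR(X)$ and $\calR(X^{(b)})$ by an amount $\lesssim nh$.

Call a matrix function of $X$ tame if its operator norm and its Lipschitz constant for the Frobenius norm are at most $h^{-C}$. By (\ref{dil}), the functions $G$, $GX$ and $X'GX$ are tame at all arguments used here. Tameness is preserved by sums, products, adjoints, complex conjugation and passage to the block diagonal part. It is also preserved by inversion if the inverse is bounded by $h^{-C}$. So $\bigoplus_j\Theta_j$ is tame, and hence so is $\Im G\,(\sum_jX_j\Theta_jX_j'-\Sigma)\,\Im G$. The two modified versions of $\calR$ therefore differ by at most
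\[
 h^{-C}\big(\sqrt d\,E\|X-X^{(b)}\|_F+\|\Sigma-EX^{(b)}X^{(b)\prime}\|_{tr}\big).
\]
By (\ref{Xl}) this is $\lesssim nh^{-C}b^{-c}\le nh$.
\end{proof}

For the rest of this section we replace $X$ by $X^{(b)}$. Thus $X_1,\dots,X_N$ are i.i.d., $S=\sum_jX_jX_j'$, and $\Sigma$ now denotes $ES\preceq K^2I$. Moreover,
\begin{equation}\label{blockmom}
 \|X_j\|_F\le\Lambda,\qquad \|X_j'v\|_{L_p}\le\Lambda n^{-1/2}|v|\quad(v\in\C^d).
\end{equation}
If $\|A\|\le\Lambda$ and $X_j$ is independent of $(A,X_l)$, it follows that
\begin{equation}\label{cross}
 \|X_j'AX_l\|_{L_p}\le\Lambda n^{-1/2},\qquad E\|X_j'AX_l\|^4\le\Lambda n^{-p/2}.
\end{equation}
The second bound uses $\|X_j'AX_l\|\le\Lambda$ and $p\le4$. The choice of norm for $b\times b$ matrices affects only $\Lambda$.

Let $X_0$ be an independent copy of $X_1$. Put
\[
 g(z)=EG(z),\qquad w(z)=I_b+X_0'g(z)X_0,\qquad w_j(z)=I_b+X_j'g(z)X_j .
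\]
For a bounded function $\Theta$ of a block, with values in $\C^{b\times b}$, write
\[
 S_\Theta=\sum_jX_j\Theta(X_j)X_j',\qquad \Sigma_\Theta=ES_\Theta .
\]
Parts (a) and (b) of the next lemma follow the usual leave-one-out route \cite{SB95}. Note that $w$ remains random.

\begin{lemma}\label{LOO}
The following hold uniformly for $|z|\le4/\omega$ and $\Im z\ge h^2$.
\begin{itemize}
\item[(a)] For $q=2p/(p-2)$ we have $\|W_j-w_j\|_{L_q}+\|W_j^{-1}-w_j^{-1}\|_{L_q}\le\varepsilon_n$. The same holds if $W_j$ is computed after deleting another block.
\item[(b)] $\|g^{-1}+z-\Sigma_{w^{-1}}\|\le\varepsilon_n$.
\item[(c)] Let $\Theta$ and $P$ be Hermitian functions of a block, bounded by $1/h$. Put $D=S_\Theta-\Sigma_P$ and $\Theta^z=w^{-1}\Theta(w^{-1})^*$. Then
\[
 E\tr\big(DG(S_\Theta-\Sigma_{\Theta^z})G^*\big)=NE\tr\big(\Theta(I-w^{-1})\Theta(I-w^{-1})^*\big)+O(n\varepsilon_n).
\]
\end{itemize}
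\end{lemma}

\begin{proof}
Let $G_j$ and $G_{jl}$ be the resolvents with the indicated blocks deleted. By (\ref{wood}) and (\ref{imag}), the matrices $W_j,w_j,g$ and their inverses are bounded by $\Lambda$.

(a) By (\ref{wood}) and (\ref{blockmom}), $E|u^*(G-G_j)v|\le\Lambda/n$ for unit vectors $u,v$. Hence $\|g-EG_j\|\le\Lambda/n$, and similarly $\|g-EG_{jl}\|\le\Lambda/n$. The Efron--Stein inequality, conditionally on $X_j$, and (\ref{cross}) give
\[
 E\|W_j-E[W_j\mid X_j]\|_F^2\le\sum_{l\ne j}E\|X_j'(G_j-G_{jl})X_j\|_F^2
 \le\Lambda\sum_{l\ne j}E\|X_j'G_{jl}X_l\|^4\le\Lambda n^{1-p/2}.
\]
Boundedness extends the estimate to $L_q$ and to the inverses. The argument is the same with one block fewer.

(b) By (\ref{wood}), $I+zg=E[SG]=\sum_jE[X_jW_j^{-1}X_j'G_j]$. Test against unit vectors $u,v$ and replace $W_j$ by $w_j$. By H\"older's inequality the error is at most
\[
 N\|X_j'u\|_{L_p}\|W_j^{-1}-w_j^{-1}\|_{L_q}\|X_j'G_jv\|_{L_p}\le\varepsilon_n.
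\]
Independence of $X_j$ and $G_j$ now gives $\|I+zg-\Sigma_{w^{-1}}g\|\le\varepsilon_n$. Multiply by $g^{-1}$.

(c) Write $\Sigma_P$ and $\Sigma_{\Theta^z}$ as $N$ times expectations over two further independent blocks, which do not enter $G$. The left side becomes a signed sum of terms
\[
 E\tr(A_jT_{jl}B_lT_{jl}^*),\qquad T_{jl}=X_j'GX_l .
\]
Here $A_j=\Theta(X_j)$ and $B_l=\Theta(X_l)$ for sample blocks, while $A_j=P(X_j)$ and $B_l=\Theta^z(X_l)$ for the new ones. Since $T_{jj}=I-W_j^{-1}$, part (a) shows that the terms with $j=l$ give the stated main term.

Let $j\ne l$. Put $\iota_j=1$ for a sample block and $\iota_j=0$ otherwise. Let $G_\circ$ be the resolvent formed from $N-2$ sample blocks other than $j$ and $l$. We claim that
\begin{equation}\label{Tjl}
 \big\|T_{jl}-w_j^{-\iota_j}X_j'G_\circ X_l\,w_l^{-\iota_l}\big\|_{L_2}\le n^{-1/2}\varepsilon_n .
\end{equation}
If both blocks are in the sample, (\ref{wood}) gives
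\[
 T_{jl}=W_j^{-1}X_j'G_{jl}X_l\,(I+X_l'G_{jl}X_l)^{-1}.
\]
Then (\ref{Tjl}) follows from (a), (\ref{cross}) and $1/p+1/q=1/2$. For a new block the corresponding outer factor is absent, and one surplus sample block has to be deleted from the resolvent. By (\ref{wood}) and the fourth moment bound in (\ref{cross}), such a deletion costs $\Lambda n^{-p/4}=n^{-1/2}\varepsilon_n$ in $L_2$. This proves (\ref{Tjl}).

By the definition of $\Theta^z$, each term with $j\ne l$ therefore equals, up to $n^{-1}\varepsilon_n$, a number of size at most $\Lambda/n$ that does not depend on $\iota_l$. The terms with $\iota_l=1$ and $\iota_l=0$ have opposite signs. They cancel, except for $N$ terms left over because $l=j$ was excluded. The total error is $O(n\varepsilon_n)$.
\end{proof}

Consider the algebra of pairs $A=(A_1,A_2)$, where $A_1\in\C^{d\times d}$ and $A_2$ is a bounded $\C^{b\times b}$-valued function of $X_0$. Define
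\[
 \tau(A)=\tr A_1+NE\tr A_2,\qquad \|A\|_\tau=\|A_1\|_{tr}+NE\|A_2\|_{tr},
\]
and $\Gamma(A)=(\Sigma_{A_2},X_0'A_1X_0)$. The map $\Gamma$ is completely positive, and $\tau(A\Gamma(B))=\tau(\Gamma(A)B)$. Let
\[
 \mu(z)=\big(g(z),\,-(zw(z))^{-1}\big).
\]
This function is analytic in the upper half-plane. By (\ref{imag}), $\Im\mu\succ0$ and $\|\mu\|\le1/\Im z$. A dot denotes the derivative in $z$. Put $J=[\omega/4,2/\omega]$.

\begin{lemma}\label{reg}
For $\eta/4\le y\le1$,
\[
 \int_J\|\dot\mu(x+\ii y)\|_\tau\,dx\lesssim ny^{-1/2},\qquad \int_J\|\mu(x+\ii y)\|_\tau\,dx\lesssim n .
\]
\end{lemma}

\begin{proof}
Let $z=x+\ii y=\zeta^2$ with $\zeta$ in the first quadrant. Then $\upsilon=\Im\zeta$ satisfies $y\lesssim\upsilon\lesssim y$. Put $M=\zeta\mu(\zeta^2)$. Lemma \ref{LOO}(b), the definition of $w$ and Cauchy's estimate give
\begin{equation}\label{dyson}
 -M^{-1}=\zeta+\Gamma(M)+\Delta,\qquad \|\Delta\|+\|\partial_\zeta\Delta\|\le\varepsilon_n,
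\end{equation}
and the second component of $\Delta$ is zero. By (\ref{dil}), the first component of $H=\Im M$ is positive. By the second component of (\ref{dyson}), so is the second. Writing $M^{-*}=(M^{-1})^*$, we have
\begin{equation}\label{Ht}
 \wt H:=\Im(-M^{-1})=M^{-*}HM^{-1}\succeq\Gamma(H)+\upsilon/2 .
\end{equation}
In particular $M,H,\wt H$ and their inverses are bounded by $\Lambda$, as is $\partial_\zeta M$. Put
\[
 V=M-\zeta\partial_\zeta M=-2\zeta^3\dot\mu,\qquad \wt V=M^{-1}VM^{-1},\qquad U=\wt V\wt H^{-1}.
\]
Differentiating (\ref{dyson}) gives $M^{-1}(\partial_\zeta M)M^{-1}=1+\Gamma(\partial_\zeta M)+\partial_\zeta\Delta$. Combining this with (\ref{dyson}), we get
\begin{equation}\label{GV}
 \Gamma(V)=\wt V-2M^{-1}+O(\varepsilon_n).
\end{equation}

We now use a Schwarz inequality of the type in \cite{LR74}. Both
\[
 \begin{pmatrix}VH^{-1}V^*&V\\V^*&H\end{pmatrix}
 \qquad\text{and}\qquad
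 \begin{pmatrix}H&-HU\\-U^*H&U^*HU\end{pmatrix}
\]
are positive. Apply $\Gamma$ to the entries of the first, multiply by the second, and take the trace. This gives
\begin{equation}\label{schwarz}
 0\le\tau\big(\Gamma(H)VH^{-1}V^*\big)-2\Re\tau\big(U^*H\,\Gamma(V)\big)+\tau\big(U^*HU\,\Gamma(H)\big).
\end{equation}
Let $a=\tau(\wt HVH^{-1}V^*)$. The identity in (\ref{Ht}) yields $U^*H=MH^{-1}V^*\wt HM$. Hence
\[
 \tau(U^*HU\wt H)=\tau(U^*H\wt V)=a,\qquad \tau(U^*HM^{-1})=\tau(V^*M^{-*}).
\]
By (\ref{Ht}), the first term of (\ref{schwarz}) is at most $a-\frac\upsilon2\tau(VH^{-1}V^*)$, and the last is at most $a$. By (\ref{GV}), the middle term is $-2a+4\Re\tau(M^{-1}V)+O(n\varepsilon_n)$. The multiples of $a$ cancel, so
\begin{equation}\label{key}
 \upsilon\,\tau(VH^{-1}V^*)\le8\Re\tau(M^{-1}V)+n\varepsilon_n .
\end{equation}

The main term on the right is the real part of an analytic function. Indeed,
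\[
 \tau(M^{-1}V)=-2z\dot\Psi(z),\qquad \Psi(z)=\tau(\log\mu(z)).
\]
The eigenvalues of $\mu$ lie in the upper half-plane and have moduli in $[\Lambda^{-1},\Lambda]$. So the principal logarithm is defined, and $|\Psi|\lesssim n$. Integration by parts gives $|\int_Jz\dot\Psi\,dx|\lesssim n$. Now (\ref{key}) yields
\[
 \int_J\tau(VH^{-1}V^*)\,dx\lesssim n/y .
\]
The function $\tau(\mu)$ maps the upper half-plane to itself and is bounded by $\tau(1)/\Im z$. It is thus the Stieltjes transform of a measure of mass at most $\tau(1)\le d+n$. Consequently
\[
 \int_J\tau(H)\,dx\le\int_J\big(|\zeta|\Im\tau(\mu)+\upsilon\,\tau(1)/y\big)\,dx\lesssim n .
\]
The first assertion follows from $\|V\|_\tau^2\le\tau(VH^{-1}V^*)\,\tau(H)$ and the Cauchy--Schwarz inequality. The second follows by integrating the first from $y$ to $1$, where $\|\mu\|\le1$.
\end{proof}

We next turn this averaged bound into a uniform bound on a subspace of small codimension. Put $R=h^{-1/96}$ and $I_k^+=[(k-1)h,(k+2)h]$.

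\begin{lemma}\label{proj}
There are orthogonal projections $P_k=P_k(X_0)$ of $\C^b$, $k\in\calK$, such that
\begin{itemize}
\item[(i)] $\|w(z_k)P_k\|^2\le R$;
\item[(ii)] $\|w(x+\ii\eta)^{-1}w(z_k)P_k-P_k\|\le h^{1/5}$ for all $x\in I_k^+$;
\item[(iii)] $h\sum_kNE\tr\big((I-P_k)\Im w(z_k)\big)\lesssim nh^c$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $a_k$ be the area integral of $NE\|\partial_zw^{-1}\|_{tr}$ over $[(k-2)h,(k+3)h]\times[\eta/4,2h]$. Since $w^{-1}=-z\mu_2$, Lemma \ref{reg} gives $\sum_ka_k\lesssim nh^{1/2}$. On the rectangle $[(k-\frac32)h,(k+\frac52)h]\times[\eta/2,3h/2]$, the mean value property bounds the integrand by $C\eta^{-2}a_k$. On this rectangle we therefore have
\[
 NE\|w(z)^{-1}-w(z_k)^{-1}\|_{tr}\le Ch\eta^{-2}a_k .
\]
Cover the segment $I_k^++\ii\eta$ by at most $Ch/\eta$ discs of radius $\eta/4$, with centers $\chi_l$ on the segment. Expand
\[
 w(z)^{-1}-w(z_k)^{-1}=\sum_{s\ge0}B_{ls}\Big(\frac{z-\chi_l}{\eta/2}\Big)^s .
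\]
Cauchy's formula gives $NE\|B_{ls}\|_{tr}\le Ch\eta^{-2}a_k$. Take all right singular vectors of the $B_{ls}$ with singular value above $h^{1/4}(s+1)^2$, and let $\mathcal U_k$ be their orthogonal complement. On $\mathcal U_k$ the expanded matrix has norm at most $h^{1/4}\sum_s(s+1)^22^{-s}=12h^{1/4}$, for all $z\in I_k^++\ii\eta$. Counting singular values gives
\begin{equation}\label{codim}
 h\sum_kNE\operatorname{codim}\mathcal U_k\le C(h/\eta)^3h^{-1/4}\sum_ka_k\lesssim nh^{1/8}.
\end{equation}
Let $P_k$ project onto the vectors $v$ that satisfy $w(z_k)v\in\mathcal U_k$ and are orthogonal to the right singular vectors of $w(z_k)$ with singular value above $R^{1/2}$. Then (i) holds. So does (ii), because $12h^{1/4}R^{1/2}\le h^{1/5}$.

Lemma \ref{reg} and the mean value property on discs of radius $h/2$ give, for $0<\kappa\le1/2$,
\begin{equation}\label{gsum}
 h\sum_k\|g(z_k)\|_{tr}\lesssim n,\qquad h\sum_k\|g(z_k)-g(z_k+\ii\kappa)\|_{tr}\lesssim n\kappa^{1/2}.
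\end{equation}
For deterministic $A$ we have $NE\|X_0'AX_0\|_{tr}\le K^2\|A\|_{tr}$, as one sees by treating rank one first. Thus $h\sum_kNE\|w(z_k)\|_{tr}\lesssim n$. With (\ref{codim}), the average $Q=|\calK|^{-1}\sum_k(I-P_k)$ satisfies
\[
 NE\tr Q\lesssim nh^{1/8}+nR^{-1/2}\lesssim nh^{1/192}.
\]
In $\Im w(z_k)=X_0'\Im g(z_k)X_0$, split off $g(z_k+\ii\kappa)$, whose norm is at most $1/\kappa$. By (\ref{gsum}) and Lemma \ref{UI}, the left side of (iii) is
\[
 \lesssim\kappa^{-1}NE\tr(QX_0'X_0)+n\kappa^{1/2}\lesssim n(\kappa^{-1}h^c+\kappa^{1/2}).
\]
Choose $\kappa=h^{c/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}]
By Lemma \ref{transfer}, it remains to prove (\ref{goal}) for independent blocks. Put
\[
 \Theta_k=w(z_k)P_kw(z_k)^*,\qquad D_k=S_{\Theta_k}-\Sigma_{P_k}.
\]
By Lemma \ref{LOO}(a), up to a matrix of expected trace norm at most $n\varepsilon_n$,
\[
 \wh S(z_k)-\Sigma=D_k+\sum_jX_jW_j(I-P_k(X_j))W_j^*X_j'-\Sigma_{I-P_k},
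\]
where $W_j=W_j(z_k)$. Apply (\ref{Nup}) to the last two terms. We have $GX_jW_j=G_jX_j$, $hX_j'G_j^*G_jX_j=\Im W_j$ and $hE[G^*G]=\Im g$. So the expected seminorm of each term is at most
\[
 ChNE\tr\big((I-P_k)\Im w(z_k)\big)+n\varepsilon_n .
\]
By Lemma \ref{proj}(iii), these bounds sum to $\lesssim nh^c$.

It remains to treat $D_k$. From now on $G=G(x+\ii\eta)$. As in \cite{CES21}, we pass to a trace with two resolvents. H\"older's inequality gives
\[
 \|\Im G\,D\,\Im G\|_{tr}^2\le\|\Im G\|_F^2\,\tr(D\Im G\,D\Im G).
\]
Also $\eta\int_\R\|\Im G\|_F^2\,dx=\pi d/2$, and
\[
 0\le2\tr(D\Im G\,D\Im G)=\tr(DGDG^*)-\Re\tr(DGDG).
\]
Fix a smooth $\phi$ with $1_{[0,1]}\le\phi\le1_{[-1,2]}$, and put $\phi_k(x)=\phi(x/h-k)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{final}
 \Big(E\sum_k\calN_k(D_k)\Big)^2\le Cd\,\eta\sum_kE\int\phi_k\big[\tr(D_kGD_kG^*)-\Re\tr(D_kGD_kG)\big]dx .
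\end{equation}
We shall use $0\preceq S_{\Theta_k}\preceq RS$ and $0\preceq\Sigma_{P_k}\preceq K^2I$.

The second trace in (\ref{final}) is controlled by analyticity. Put $A_k=|S-z_k|^{-1}$. Expanding in the eigenbasis and applying (\ref{kernel}), we obtain
\[
 \Big|\int\phi_k\tr(D_kGD_kG)\,dx\Big|\le Ch\|A_k^{1/2}D_kA_k^{1/2}\|_F^2\le Ch\big(R\|SA_k\|_F+K^2\|A_k\|_F\big)^2 .
\]
Here $\|SA_k\|_F\le\sqrt d+|z_k|\|A_k\|_F$, and $\sum_kh^2\|A_k\|_F^2\le Cd$ by (\ref{poisson}). After multiplying by $\eta$ and summing over $k$, this contribution is $\lesssim nR^2\eta/h=nh^{1/48}$.

For the first trace write $z=x+\ii\eta$ with $x\in I_k^+$, and decompose
\[
 \tr(D_kGD_kG^*)=\tr\big(D_kG(S_{\Theta_k}-\Sigma_{\Theta_k^z})G^*\big)+\tr\big(D_kG\,\Sigma_{\Theta_k^z-P_k}\,G^*\big).
\]
Put $B=w(z_k)P_k$. Lemma \ref{proj} gives $\|B\|^2\le R$ and $\|w(z)^{-1}B-P_k\|\le h^{1/5}$. By Lemma \ref{LOO}(c), the expectation of the first summand is
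\[
 NE\|B^*(I-w(z)^{-1})B\|_F^2+O(n\varepsilon_n)=O(nR^2).
\]
Its total contribution is $\lesssim n\eta R^2$. Furthermore $\|\Theta_k^z-P_k\|\le3h^{1/5}$, so the second summand is at most $Ch^{1/5}\tr((RS+K^2I)GG^*)$ in modulus. Since $\eta\int_\R GG^*dx=\pi I$ and $\sum_k\phi_k\le3$, its total contribution is at most $Ch^{1/5}Rd$.

The right side of (\ref{final}) is therefore $\lesssim n^2h^{1/48}$. This proves (\ref{goal}) and the theorem.
\end{proof}

\section{Shrinkage estimation}

\subsection{Nonlinear shrinkage estimators}

The estimator studied in \cite{SvS18} is $\wh\Sigma_n^s(W)=(1-W)S+Wd^{-1}\tr(S)I$ with $0\le W\le1$. We compare it, and the oracle, with two nonlinear estimators under the loss
\[
 \calL(A)=\|A-\Sigma\|_F^{*2}.
\]
The first, $\check\Sigma_n$, is $\wt\Sigma_n$ with its eigenvalues truncated at $\log\log n$. For the second, let $\mathcal Z=\{i:\lambda_i<\omega\}$ and
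\[
 \wh\Sigma_n^{nl}=\sum_{i\notin\mathcal Z}\wh\delta_iu_iu_i'+\wh\delta_0\sum_{i\in\mathcal Z}u_iu_i'.
\]
The common value $\wh\delta_0$ matches the trace. It is $(\tr S-\sum_{i\notin\mathcal Z}\wh\delta_i)/|\mathcal Z|$, truncated to $[0,\log n]$. Let $r_n$ be the number of eigenvalues of $S$ in the open interval $(0,\omega)$.

\subsection{Comparisons with oracle estimators}

\begin{theorem}\label{thmS}
Suppose that Assumption (A) holds, and choose $b,h,\omega$ as in Theorem \ref{thmB}. Then, for all $n\ge4$ and $d\ge1$,
\begin{align}
 E\calL(\check\Sigma_n)&\le E\min_\varphi\calL(\varphi(S))+C(\log n)^{-c},\label{S1}\\
 E\calL(\wh\Sigma_n^{nl})&\le E\min_\varphi\calL(\varphi(S))+Cn^{-c}+K^4Er_n/d,\label{S2}\\
 E\calL(\wh\Sigma_n^{nl})&\le E\min_{0\le W\le1}\calL(\wh\Sigma_n^s(W))+Cn^{-c}.\label{S3}
\end{align}
Here $\varphi$ runs through all real functions.
\end{theorem}

The minima are inside the expectations, so the competitors may use both the data and $\Sigma$. The last term in (\ref{S2}) does not count zero eigenvalues. It is polynomially small, for instance, in the presence of measurement noise.

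\begin{lemma}\label{noise}
Suppose that $Y_t=Y_t^0+\sigma\xi_t$, where $\sigma>0$ and the $\xi_t$ are i.i.d.\ $N(0,I_d)$ and independent of $(Y_t^0)$. Then $Er_n/d\le C\omega^{1/2}$, with $C$ depending only on $\sigma$ and $\gamma$.
\end{lemma}

We do not know whether a polynomial rate against the full oracle is possible with no control of $r_n$. The last result explains why both estimators use more than the sample covariance matrix.

\begin{theorem}\label{thmN}
There is a Gaussian family with $d=n$, satisfying Assumption (A) with fixed constants, such that no estimator $T_n(S)$ depending on $S$ alone has $\|T_n(S)-\Sor\|_{tr}^*\to0$ in probability uniformly over the family.
\end{theorem}

\subsection{Proofs}

\begin{proof}[Proof of Theorem \ref{thmS}]
We may assume $K^2\le\log\log n$. Since $\check\Sigma_n$ is a function of $S$, Pythagoras' theorem gives
\[
 \calL(\check\Sigma_n)-\calL(\Sor)=\|\check\Sigma_n-\Sor\|_F^{*2}\le(\log\log n)\,\|\wt\Sigma_n-\Sor\|_{tr}^*.
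\]
So (\ref{S1}) follows from Theorem \ref{thmA}.

Let $\mathcal V$ be the space of matrices $\sum_ix_iu_iu_i'$ with $x_i$ constant on $\mathcal Z$. Let $\Sor_\omega$ be the orthogonal projection of $\Sigma$ onto $\mathcal V$. Its eigenvalues are the $\delta_i$, averaged over $\mathcal Z$. By the definition of $\wh\delta_0$,
\[
 \|\wh\Sigma_n^{nl}-\Sor_\omega\|_{tr}\le|\tr S-\tr\Sigma|+2\sum_{i\notin\mathcal Z}|\wh\delta_i-\delta_i|.
\]
The variable $\|X^{(b)}\|_F^2$ is a sum of $N$ independent terms bounded by $b^2d/n$. Hence (\ref{Xl}) gives $E|\tr S-\tr\Sigma|\le Cd(b^{-c}+b^{3/2}n^{-1/2})$. Theorem \ref{thmB} and Pythagoras' theorem in $\mathcal V$ now yield
\[
 E\calL(\wh\Sigma_n^{nl})\le E\calL(\Sor_\omega)+Cn^{-c}.
\]
Changing $r_n$ eigenvalues of $\Sor$, each by at most $K^2$, produces a function of $S$ that lies in $\mathcal V$. Thus $\calL(\Sor_\omega)\le\calL(\Sor)+K^4r_n/d$, which proves (\ref{S2}).

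Every $\wh\Sigma_n^s(W)$ is within operator norm $\omega$ of $\mathcal V$, and $\calL(\Sor_\omega)\le\calL(0)\le K^4$. Hence $\calL(\Sor_\omega)\le\calL(\wh\Sigma_n^s(W))+2K^2\omega$, which proves (\ref{S3}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{noise}]
We may take $n$ large. After transposing if necessary, $X$ has $s=\min(d,n)$ columns of length $t=\max(d,n)$. Delete $k$ of them. The inverse squared singular values of the remaining matrix sum to $\sum_j\rho_j^{-2}$, where $\rho_j$ is the distance of column $j$ from the span of the others. Given $(Y^0_t)$ and the other columns, $n\rho_j^2/\sigma^2$ is noncentral chi-square with at least $t-s+k+1$ degrees of freedom. By interlacing,
\[
 Er_n\le k+\frac{\omega sn}{\sigma^2(t-s+k-1)}.
\]
Take $k=0$ if $d\le n/2$, and $k=\lceil n\omega^{1/2}\rceil+1$ otherwise.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmN}]
Let $A$ be the $n\times n$ tridiagonal matrix with diagonal entries $1$ and neighbouring entries $1/2$. Let $Z$ be an $n\times n$ standard Gaussian matrix. In the first model, $Y_t=(\xi_t+\xi_{t-1})/\sqrt2$ with i.i.d.\ $\xi_t\sim N(0,I_n)$. Then $\Sigma=I$, and $nS$ has the law of $ZAZ'$. In the second, the $Y_t$ are i.i.d.\ $N(0,OAO')$, where we draw the orthogonal matrix $O$ from Haar measure. Then $nS$ has the law of $OA^{1/2}Z'ZA^{1/2}O'$.

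Both laws are orthogonally invariant and have the same eigenvalue distribution, so they coincide. In both models $\|S\|=O_P(1)$. However,
\[
 d^{-1}\tr((S-I)\Sor)=d^{-1}\tr((S-I)\Sigma)
\]
tends in probability to $0$ in the first model and to $\lim d^{-1}\tr A^2-1=1/2$ in the second. Uniform consistency would force $d^{-1}\tr((S-I)T_n(S))$ to have both limits.
\end{proof}

\appendix
\section{Notation and formulas}

Let $y=\Im z>0$ and $G_j=(S-X_jX_j'-z)^{-1}$. If $\wt G$ is the resolvent of a positive semidefinite matrix, or an average of such resolvents, then $\Im(z\wt G)\succeq0$. Jensen's inequality gives $u^*(\Im G)u\ge y(u^*Su+|z|)^{-2}$ for unit vectors $u$. Hence
\begin{equation}\label{imag}
 \Im\big(z(I+X_j'\wt GX_j)\big)\succeq y,\qquad \|(I+X_j'\wt GX_j)^{-1}\|\le\frac{|z|}y,\qquad \Im EG\succeq\frac y{(K^2+|z|)^2}.
\end{equation}
The Woodbury formula gives
\begin{equation}\label{wood}
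 W_j=I+X_j'G_jX_j,\qquad GX_j=G_jX_jW_j^{-1},\qquad G=G_j-G_jX_jW_j^{-1}X_j'G_j .
\end{equation}
For $z=\zeta^2$ with $\Im\zeta>0$,
\begin{equation}\label{dil}
 \begin{pmatrix}-\zeta&X\\X'&-\zeta\end{pmatrix}^{-1}
 =\begin{pmatrix}\zeta G&GX\\X'G&\zeta^{-1}(X'GX-I)\end{pmatrix}.
\end{equation}
This is the resolvent of a symmetric matrix. It has positive imaginary part and norm at most $1/\Im\zeta$. As a function of $X$, it is Lipschitz in Frobenius norm with constant $\sqrt2/(\Im\zeta)^2$.

For $0<\eta\le h$ and real $\lambda$, put $\varpi(x)=\eta/((\lambda-x)^2+\eta^2)$. Direct integration gives
\begin{equation}\label{poisson}
 c\,1\{\lambda\in I_k\}\le\eta\int_{I_k}\varpi^2\,dx\le\int_{I_k}\varpi\,dx\le\frac{Ch^2}{|\lambda-z_k|^2},\qquad
 \sum_{k\in\mathbb Z}\frac{h^2}{|\lambda-z_k|^2}\le C .
\end{equation}
Finally, for real $\lambda$ and $\lambda'$,
\begin{equation}\label{kernel}
 \Big|\int\frac{\phi_k(x)\,dx}{(\lambda-x-\ii\eta)(\lambda'-x-\ii\eta)}\Big|\le\frac{Ch}{|\lambda-z_k|\,|\lambda'-z_k|}.
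\end{equation}
To see this, rescale to $h=1$ and $k=0$. As $\phi$ is smooth with compact support, the function $f(\lambda)=\int\phi(x)(\lambda-x-\ii\eta)^{-1}dx$ satisfies $|f|\le C(1+|\lambda|)^{-1}$ and $|\partial_\lambda f|\le C(1+|\lambda|)^{-2}$, uniformly in $\eta\in(0,1]$. The integral in (\ref{kernel}) is the divided difference $(f(\lambda)-f(\lambda'))/(\lambda'-\lambda)$. Suppose that $|\lambda|\le|\lambda'|$. Use the bound on $f$ if $|\lambda-\lambda'|\ge(1+|\lambda'|)/2$, and the bound on its derivative otherwise.

\begin{thebibliography}{99}
\bibitem{ADZ14} K.~M. Abadir, W. Distaso and F. \v{Z}ike\v{s}. Design-free estimation of variance matrices. \emph{J. Econometrics} 181 (2014), 165--180.
\bibitem{AEK19} O.~H. Ajanki, L. Erd\H{o}s and T. Kr\"uger. Stability of the matrix Dyson equation and random matrices with correlations. \emph{Probab. Theory Related Fields} 173 (2019), 293--373.
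\bibitem{All74} D.~M. Allen. The relationship between variable selection and data augmentation and a method for prediction. \emph{Technometrics} 16 (1974), 125--127.
\bibitem{Bar16} D. Bartz. Cross-validation based nonlinear shrinkage. arXiv:1611.00798.
\bibitem{BG22} F. Benaych-Georges. A short proof of Ledoit--P\'ech\'e's RIE formula for covariance matrices. arXiv:2201.05690.
\bibitem{BABP16} J. Bun, R. Allez, J.-P. Bouchaud and M. Potters. Rotational invariant estimator for general noisy matrices. \emph{IEEE Trans. Inform. Theory} 62 (2016), 7475--7490.
\bibitem{BJ22} Z. Burda and A. Jarosz. Cleaning large-dimensional covariance matrices for correlated samples. \emph{Phys. Rev. E} 105 (2022), 034136. arXiv:2107.01352.
\bibitem{CES21} G. Cipolloni, L. Erd\H{o}s and D. Schr\"oder. Eigenstate thermalization hypothesis for Wigner matrices. \emph{Comm. Math. Phys.} 388 (2021), 1005--1048.
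\bibitem{DLY24} X. Ding, Y. Li and F. Yang. Eigenvector distributions and optimal shrinkage estimators for large covariance and precision matrices. arXiv preprint, 2024.
\bibitem{ETH26} Eigenstate thermalization hypothesis for sample covariance matrices with general covariance. arXiv:2612.09201.
\bibitem{FMPW26} Z. Fan, R. Ma, E. Paquette and Z. Wang. Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.
\bibitem{For02} J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. System Sci.} 65 (2002), 612--625.
\bibitem{HRS07} J.~W. Helton, R. Rashidi Far and R. Speicher. Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. \emph{Int. Math. Res. Not.} (2007), rnm086.
\bibitem{HK10} S. H\"ormann and P. Kokoszka. Weakly dependent functional data. \emph{Ann. Statist.} 38 (2010), 1845--1884.
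\bibitem{KA26} H. Karamikabir and M. Arashi. Restricted nonlinear shrinkage of high-dimensional residual covariance matrices in multivariate regressions. arXiv:2607.20576.
\bibitem{Lam16} C. Lam. Nonparametric eigenvalue-regularized precision or covariance matrix estimator. \emph{Ann. Statist.} 44 (2016), 928--953.
\bibitem{LP11} O. Ledoit and S. P\'ech\'e. Eigenvectors of some large sample covariance matrix ensembles. \emph{Probab. Theory Related Fields} 151 (2011), 233--264.
\bibitem{LW04} O. Ledoit and M. Wolf. A well-conditioned estimator for large-dimensional covariance matrices. \emph{J. Multivariate Anal.} 88 (2004), 365--411.
\bibitem{LW12} O. Ledoit and M. Wolf. Nonlinear shrinkage estimation of large-dimensional covariance matrices. \emph{Ann. Statist.} 40 (2012), 1024--1060.
\bibitem{LW20} O. Ledoit and M. Wolf. Analytical nonlinear shrinkage of large-dimensional covariance matrices. \emph{Ann. Statist.} 48 (2020), 3043--3065.
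\bibitem{LR74} E.~H. Lieb and M.~B. Ruskai. Some operator inequalities of the Schwarz type. \emph{Adv. Math.} 12 (1974), 269--273.
\bibitem{MM26} R. Ma and T. Misiakiewicz. The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440.
\bibitem{San08} A. Sancetta. Sample covariance shrinkage for high dimensional dependent data. \emph{J. Multivariate Anal.} 99 (2008), 949--967.
\bibitem{SB95} J.~W. Silverstein and Z.~D. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. \emph{J. Multivariate Anal.} 54 (1995), 175--192.
\bibitem{SvS17} A. Steland and R. von Sachs. Large-sample approximations for variance-covariance matrices of high-dimensional time series. \emph{Bernoulli} 23 (2017), 2299--2329.
\bibitem{SvS18} A. Steland and R. von Sachs. Asymptotics for high-dimensional covariance matrices and quadratic forms with applications to the trace functional and shrinkage. \emph{Stochastic Process. Appl.} 128 (2018), 2816--2855. arXiv:1711.01835.
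\bibitem{Wu05} W.~B. Wu. Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA} 102 (2005), 14150--14154.
\end{thebibliography}

\end{document}
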